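\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Model order reduction for stochastic bilinear systems:\\
one Hankel singular value and a linear remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean square stable systems with bilinear drift and multiplicative L\'evy noise,
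started at zero and driven by deterministic $L^2$ controls. Redmann bounded the $L^2$-error of
balanced truncation for such systems in terms of $2(\sigma_{r+1}+\dots+\sigma_n)$, twice the sum of
the truncated Hankel singular values. With the same Gramians, we construct a different stable reduced
model of the same form and of order at most $r+\ell$. Its error constant is
$(\sigma_{r+1}^2+\rho^2)^{1/2}$, where $\rho$ is the classical bound for reducing a
\emph{deterministic linear} system to order $\ell$. For $\ell=0$, the constant
$2(\sigma_{r+1}+\dots+\sigma_n)$ remains valid as well. If the drift matrix $A$ is symmetric, we reach
$(1+\varepsilon)\sigma_{r+1}$ with an $\ell$ that does not depend on $r$, $n$ or $\|A\|$.
For every system without bilinear terms, we show that an optimized version of $\sigma_{r+1}$ and a
deterministic $\mathcal H_\infty$-approximation error determine the best possible $L^2$-gain error, up to a factor
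$\sqrt2$ and a doubling of the order. In an example of dimension $n$, the new model of order three has
error at most $1$, whereas balanced truncation to any order $2\le k<n$ has error above $\frac32(n-k)$.
\end{abstract}

\section{Introduction}

A spatial discretization turns a controlled stochastic partial differential equation into a stochastic
differential equation with very many unknowns. Statistics of its output are usually obtained by sampling, so
the large equation has to be solved again and again. Model order reduction (MOR) lowers this cost by passing to
a small system. Such a replacement is most useful if its error can be bounded in advance, for all controls at once.

For balanced truncation (BT), the available bounds add up all Hankel singular values (HSVs) that are
discarded. If these values decay slowly, the sum is much larger than its first term, and it can diverge as the
mesh is refined. We show that noise and bilinearity are not responsible for the sum. With a suitable
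reduced order model (ROM), they cost a single HSV. What remains is an approximation problem for a deterministic
linear system.

\subsection{Setting}

As in \cite{R20}, we study
\begin{subequations}\label{sys}
\begin{align}
dx(t)&=\Big[Ax(t)+Bu(t)+\sum_{k=1}^m N_kx(t)u_k(t)\Big]dt+\sum_{i=1}^q H_ix(t-)\,dM_i(t),\quad x(0)=0,\\
y(t)&=Cx(t),
\end{align}
\end{subequations}
with $A,N_k,H_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Controls are deterministic and
satisfy $\|u\|_{L^2_T}^2=\int_0^T|u(t)|^2dt<\infty$ for all finite $T$. The noise $M$ is a centered, square
integrable L\'evy process, so that $\E[M(t)M(t)^T]=Kt$. We take $K=I$. This is no restriction: if $K=LL^T$ with $L$
of full column rank, then $M=L\tilde M$, where $\tilde M=L^+M$ has covariance $It$, and $L$ can be absorbed into the $H_i$.
Here, $L^+$ is the Moore--Penrose inverse. We write $|a|_S^2=a^TSa$ for $S\geq0$, list eigenvalues
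$\lambda_i(\cdot)$ in decreasing order, and omit time arguments and left limits from now on.

On symmetric matrices, define
\[
\Pi(X)=\sum_{k=1}^mN_k^TXN_k+\sum_{i=1}^qH_i^TXH_i,\qquad \cL(X)=A^TX+XA+\Pi(X).
\]
A system is called \emph{stable} if all eigenvalues of its operator $\cL$ have negative real part. This is the mean
square stability condition of \cite{R20}, and we always assume it for \eqref{sys}. The Gramians are also those of
\cite{R20}, namely matrices $P>0$ and $Q\ge0$ with
\begin{equation}\label{gram}
\cL(P^{-1})\le -P^{-1}BB^TP^{-1},\qquad \cL(Q)=-C^TC.
\end{equation}
The HSVs are $\sigma_i=\lambda_i(PQ)^{1/2}$. We also need the \emph{linear part} of \eqref{sys} and its ordinary
reachability Gramian $P_0$:
\begin{equation}\label{lin}
\dot z=Az+Bv,\quad z(0)=0,\qquad\qquad AP_0+P_0A^T=-BB^T .
\end{equation}
We set
\[
\theta_i=\lambda_i(P_0Q)^{1/2},\qquad \mu_i=\lambda_i(P_0P^{-1})^{1/2}.
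\]
The first relation in \eqref{gram} implies $AP+PA^T\le-BB^T$. Hence $P_0\le P$, $\theta_i\le\sigma_i$ and $\mu_i\le1$.
The matrix $P_0$ involves neither $N_k$ nor $H_i$. For parabolic problems with few inputs, its eigenvalues decay
quickly, however slowly the $\sigma_i$ do.

\paragraph{Stochastic linear case ($N_k=0$).}
Without noise, the bound by twice the sum of the truncated HSVs is due to Enns \cite{Enns} and Glover \cite{Glover}.
It is attained by state space symmetric systems with one input and one output, see \cite{OR}. The single value $\sigma_{r+1}$
is the optimal error in the weaker Hankel norm \cite{AAK,Glover}. With multiplicative noise, Benner, Damm and Rodriguez Cruz
\cite{BDC,DB} obtained the bound by twice the sum after introducing the inequality for $P^{-1}$ in \eqref{gram}. This is known as
the type II approach. Non-zero initial states and controlled diffusions are treated in \cite{R24}.

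\paragraph{Deterministic bilinear case ($H_i=0$).}
Type II Gramians give an $L^2$-error bound for bounded controls \cite{R18}. General controls and non-zero initial
states are covered in \cite{RP}. Both bounds contain the sum of the truncated HSVs. Bounds that are pointwise in time
and use other Gramians are proved in \cite{BH,R21}.

\paragraph{Stochastic bilinear case.}
The main theorem of \cite{R20} states that the output $y_r$ of BT to order $r$ satisfies
\begin{equation}\label{old}
\big(\E\|y-y_r\|_{L^2_T}^2\big)^{1/2}\le 2(\sigma_{r+1}+\dots+\sigma_n)\,\|u\|_{L^2_T}\exp\big(\tfrac12\|u\|_{L^2_T}^2\big).
\end{equation}
It is also shown there that repeated HSVs need to be counted only once. In \cite{RSPA}, the same bound is proved for a singular
perturbation approximation, with $u^0$ instead of $u$ in the exponent. Here, $u^0_k=u_k$ if $N_k\neq0$ and $u_k^0=0$ otherwise.
To our knowledge, these are the best published a priori $L^2$-error bounds for \eqref{sys}.

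\subsection{Outline of the paper and main result}

Section \ref{sec:energy} contains two energy estimates and a matrix lemma. Section \ref{sec:bound} uses them to construct
the ROM and to bound its error. Section \ref{sec:sharp} provides lower bounds and a comparison with BT.
The control enters our bound through
\[
\Gamma_T(u)=\min\Big\{\|u\|_{L^2_T}\exp\big(\tfrac12\|u^0\|_{L^2_T}^2\big),\ \tfrac94\exp\big(\tfrac12\|u\|_{L^2_T}^2\big)\Big\},
\]
which is never larger than the corresponding factors in \cite{R20,RSPA}.

\begin{thm}\label{thm:intro}
Let \eqref{sys} be stable, let $P,Q$ satisfy \eqref{gram}, and let $0\le r<n$ and $\ell\ge0$. There is a stable system
of the form \eqref{sys}, of order at most $r+\ell$, whose output $\hat y$ satisfies
\begin{equation}\label{new}
\big(\E\|y-\hat y\|_{L^2_T}^2\big)^{1/2}\le\beta_{r,\ell}\,\Gamma_T(u),\qquad
\beta_{r,\ell}^2=\sigma_{r+1}^2+\Big(2\sum_{i>\ell}\min\{\theta_i,\ \sigma_{r+1}\mu_i\}\Big)^2,
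\end{equation}
for all $T>0$ and all deterministic $u\in L^2_T$. If $\ell=0$, the same system also satisfies this bound with
$2(\sigma_{r+1}+\dots+\sigma_n)$ in place of $\beta_{r,0}$.
\end{thm}

Thus, the estimate \eqref{old} is retained at order $r$. The new bound \eqref{new} does not contain
$\sigma_{r+2},\dots,\sigma_n$. In particular,
\begin{equation}\label{simple}
\beta_{r,\ell}\le\Big(1+2\sum_{i>\ell}\mu_i\Big)\sigma_{r+1},
\end{equation}
where the factor in front of $\sigma_{r+1}$ is the same for all $r$. It equals one if $\ell\ge\rank P_0$. For symmetric $A$,
Corollary \ref{cor:sym} brings it below $1+\varepsilon$ with an $\ell$ that is independent of $n$ and $\|A\|$. It cannot be
made smaller than one in general (Example \ref{ex:one}). If all $N_k$ vanish, then a term of each of the two kinds in \eqref{new} is
unavoidable for every single system (Theorem \ref{thm:opt}).

Our ROM is not BT, and Example \ref{ex:bt} shows that BT admits no bound like \eqref{new}. The exponential dependence on the
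control energy remains. Also, the last assertion of Theorem \ref{thm:intro} counts repeated HSVs with their multiplicity, as \eqref{old} does.

\section{Energy estimates}\label{sec:energy}

The two Gramians have separate tasks. The matrix $P$ limits how strongly the linear part \eqref{lin} excites the
bilinear and stochastic terms. An observability Gramian limits the output that such an excitation produces. The last
subsection connects the two.

\subsection{Reachability Gramian}

\begin{lem}\label{lem:reach}
For all $T>0$ and $v\in L^2_T$, the solution of \eqref{lin} satisfies
$\int_0^Tz^T\Pi(P^{-1})z\,dt\le\|v\|_{L^2_T}^2$.
\end{lem}
\begin{proof}
By \eqref{gram}, we have
$\frac{d}{dt}|z|^2_{P^{-1}}+z^T\Pi(P^{-1})z\le-|B^TP^{-1}z|^2+2v^TB^TP^{-1}z\le|v|^2$. Integrate this over $[0,T]$.
\end{proof}

\subsection{Observability Gramian}

The next estimate will be applied to an error system, so it is stated for arbitrary coefficients and without a stability assumption.
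Bilinear terms are handled by completing a square, as in \cite{R20,R21}. The difference is that our storage function has a
time-dependent affine part. Because of this, only deterministic quantities appear on the right side.

\begin{lem}\label{lem:obs}
Let $A,N_k,H_i,C$ and $Q\ge0$ be matrices with $\cL(Q)\le-C^TC$. Let $f_k,g_i,c$ be continuous deterministic functions,
let $w\in L^2_T$ be deterministic, and let
\[
d\xi=\Big[A\xi+\sum_k(N_k\xi+f_k)w_k\Big]dt+\sum_i(H_i\xi+g_i)\,dM_i,\qquad \xi(0)=0.
\]
Then
\[
\E\|C\xi+c\|_{L^2_T}^2\le\exp\big(\|w\|_{L^2_T}^2\big)\int_0^T\Big(|c|^2+\sum_k|f_k|_Q^2+\sum_i|g_i|_Q^2\Big)dt.
\]
\end{lem}
\begin{proof}
Define $\psi$ and $\omega$ by $\psi(T)=0$, $\omega(T)=0$ and
\[
-\dot\psi=A^T\psi+C^Tc+\sum_kN_k^TQf_k+\sum_iH_i^TQg_i,\qquad
-\dot\omega=|c|^2+\sum_k|f_k|_Q^2+\sum_i|g_i|_Q^2.
\]
Put $\cV(t,a)=|a|_Q^2+2\psi(t)^Ta+\omega(t)$. Expanding the squares gives
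\begin{multline}\label{hj}
\partial_t\cV+2(Qa+\psi)^TAa+|Ca+c|^2+\sum_k|N_ka+f_k|_Q^2+\sum_i|H_ia+g_i|_Q^2\\
=a^T\big(\cL(Q)+C^TC\big)a\le0 .
\end{multline}
In particular, $s\mapsto\cV(s,e^{A(s-t)}a)$ is nonincreasing. Since $\cV(T,\cdot)\ge0$, it follows that $\cV\ge0$ on
$[0,T]\times\R^n$. For any vector $b$, the quadratic polynomial $s\mapsto\cV(t,a+sb)$ is therefore nonnegative. This means
$((Qa+\psi)^Tb)^2\le\cV(t,a)|b|_Q^2$, and so
\begin{equation}\label{cs}
2w_k(Qa+\psi)^T(N_ka+f_k)\le w_k^2\,\cV(t,a)+|N_ka+f_k|_Q^2 .
\end{equation}
Lemma \ref{lem:ito}, followed by \eqref{cs} and \eqref{hj}, yields
\begin{align*}
\frac{d}{dt}\E\cV(t,\xi)&=\E\Big[\partial_t\cV+2(Q\xi+\psi)^T\Big(A\xi+\sum_k(N_k\xi+f_k)w_k\Big)+\sum_i|H_i\xi+g_i|_Q^2\Big]\\
&\le-\E|C\xi+c|^2+|w|^2\,\E\cV(t,\xi)
\end{align*}
for almost all $t$. We multiply by $\exp(-\|w\|_{L^2_t}^2)$, integrate, and use $\cV\ge0$. The result is
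\[
\int_0^T\exp\big(-\|w\|_{L^2_t}^2\big)\,\E|C\xi+c|^2dt\le\cV(0,0)=\omega(0),
\]
which implies the claim.
\end{proof}

\subsection{A common lower bound for two Lyapunov matrices}

We need a substitute for the minimum of $Q$ and $\sigma_{r+1}^2P^{-1}$ that still satisfies $\cL(X)\le0$. Let $n_+(D)$ and $n_-(D)$
be the numbers of positive and negative eigenvalues of a symmetric matrix $D$.

The following lemma is a tool of Adamyan--Arov--Krein type. It is close in spirit to the fixed point approach of Treil and Volberg
\cite{TV} and to its multivariable form by Popescu \cite{Pop}. The factorization of an indefinite difference behind it is used for
low-rank approximation in \cite{vdV}. The formula that selects a maximal lower bound of two matrices, and the idea of combining such a
selection with a positive map, appear in work of Gaubert and Stott \cite{GS,Stott}. We give a direct proof.

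\begin{lem}\label{lem:min}
Let \eqref{sys} be stable, and let $X_1,X_2\ge0$ satisfy $\cL(X_1)\le0$ and $\cL(X_2)\le0$. Put $D=X_1-X_2$. There is a matrix $X\geq 0$ with
\[
\cL(X)\le0,\quad X\le X_1,\quad X\le X_2,\quad \rank(X_1-X)\le n_+(D),\quad\rank(X_2-X)\le n_-(D).
\]
\end{lem}
\begin{proof}
Since $A$ is Hurwitz, we can define the Cayley transform
\[
\Phi(X)=(I-A)^{-T}\big[(I+A)^TX(I+A)+2\Pi(X)\big](I-A)^{-1}.
\]
This linear map preserves positive semidefiniteness, and
\begin{equation}\label{cayley}
X-\Phi(X)=-2(I-A)^{-T}\cL(X)(I-A)^{-1}.
\end{equation}
For $S>0$, let $F(S)=S^{1/2}\,|S^{-1/2}DS^{-1/2}|\,S^{1/2}$, where $|\cdot|$ is the matrix absolute value. The map $F$ is continuous and has three properties.
\begin{itemize}
\item[(i)] $F(S)\pm D$ is positive semidefinite and has rank $n_\pm(D)$.
\item[(ii)] If $-S\le D\le S$, then $0\le F(S)\le S$.
\item[(iii)] If $S\le aS'$ and $S'\le aS$ for a number $a\ge1$, then $F(S)\le aF(S')$.
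\end{itemize}
The first two follow by diagonalizing $S^{-1/2}DS^{-1/2}$ and using Sylvester's law of inertia. For (iii), note that $F(S)$ is the
matrix geometric mean of $S$ and $DS^{-1}D$. This mean is homogeneous and monotone in both arguments \cite{KA}, and we have $S\le aS'$ and
$DS^{-1}D\le aD(S')^{-1}D$.

Let $S_0=X_1+X_2$, and assume first that $\cL(S_0)<0$. Then $E:=S_0-\Phi(S_0)>0$, and $E\pm(D-\Phi(D))\ge0$ by \eqref{cayley}. Consider
\[
\Psi(S)=E+\Phi(F(S))\qquad\text{on}\qquad\mathcal S=\{S:\ E\le S\le S_0,\ -S\le D\le S\}.
\]
The set $\mathcal S$ is closed and contains $S_0$. It is invariant under $\Psi$. Indeed, (ii) gives $E\le\Psi(S)\le E+\Phi(S_0)=S_0$, and (i) gives
\[
\Psi(S)\pm D=E\pm(D-\Phi(D))+\Phi(F(S)\pm D)\ge0 .
\]
Choose $\kappa\in(0,1]$ with $E\ge\kappa S_0$. For $S,S'\in\mathcal S$, let $a=a(S,S')\ge1$ be the smallest number as in (iii). Then
\[
\Psi(S)\le a\Psi(S')-(a-1)E\le\big(a-\kappa(a-1)\big)\Psi(S'),
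\]
and the same holds with $S$ and $S'$ exchanged. Thus, $a(\Psi(S),\Psi(S'))-1\le(1-\kappa)(a(S,S')-1)$. Since
$\pm(S-S')\le(a-1)S_0$, the iterates $\Psi^j(S_0)$ converge geometrically to a fixed point $S\in\mathcal S$.

Set $X=\frac12(S_0-F(S))$. By (ii), $X\ge0$. Moreover,
\[
X_1-X=\tfrac12(F(S)+D),\qquad X_2-X=\tfrac12(F(S)-D),\qquad X-\Phi(X)=\tfrac12(S-F(S))\ge0 .
\]
Now (i) and \eqref{cayley} give all assertions.

In the general case, add $-\varepsilon\cL^{-1}(I)>0$ to both $X_1$ and $X_2$. This leaves $D$ unchanged, and the first case applies. The resulting
matrices $X$ stay bounded as $\varepsilon\downarrow0$. Any limit point has the required properties, because upper bounds on the rank are preserved under limits.
\end{proof}

\section{$L^2$-error bound}\label{sec:bound}

Fix $0\le r<n$. We apply Lemma \ref{lem:min} to $X_1=Q$ and $X_2=\sigma_{r+1}^2P^{-1}$, for which $n_+(D)\le r$ and $n_-(D)\le n-r-1$. This gives
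\begin{equation}\label{XW}
Q=X+W^TW,\qquad X\ge0,\qquad Y:=-\cL(X)\ge0,
\end{equation}
where $W$ has full row rank and at most $r$ rows, as well as
\begin{equation}\label{Xsmall}
X\le\sigma_{r+1}^2P^{-1},\qquad\rank\big(\sigma_{r+1}^2P^{-1}-X\big)\le n-r-1 .
\end{equation}
Empty matrices are allowed. Solutions of Lyapunov inequalities under a rank condition are a classical source of ROMs, see \cite{BDG,KB}.
From \eqref{gram} and \eqref{XW}, we get
\begin{equation}\label{Zeq}
\cL(W^TW)+C^TC=Y .
\end{equation}
Next, we choose a right inverse $V$ of $W$ whose range is $Y$-orthogonal to $\ker W$. If the columns of $Z$ form a basis of $\ker W$, one can take
$V=W^+-Z(Z^TYZ)^+Z^TYW^+$. With $\Theta=I-VW$ and $\hat Y=V^TYV$, we then have $W\Theta=0$, $\Theta V=0$, $\Theta^2=\Theta$ and
\begin{equation}\label{pyth}
|a|_Y^2=|Wa|_{\hat Y}^2+|\Theta a|_Y^2\qquad(a\in\R^n).
\end{equation}

The ROM has two parts. A deterministic filter with state $x_f$ produces an approximation $\tilde z\in\R^n$ of the linear part $z$. It drives a
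damped projection of \eqref{sys} with state $\hat x$:
\begin{subequations}\label{rom}
\begin{align}
\dot x_f&=A_fx_f+B_fu,\qquad \tilde z=C_fx_f,\qquad \tilde x=V\hat x+\Theta\tilde z,\\
d\hat x&=\Big[W\Big(A\tilde x+Bu+\sum_kN_k\tilde xu_k\Big)-\hat Y(\hat x-W\tilde z)\Big]dt+\sum_iWH_i\tilde x\,dM_i,\\
\hat y&=C\tilde x,
\end{align}
\end{subequations}
where $x_f(0)=0$ and $\hat x(0)=0$. In the variables $(\hat x,x_f)$, this is a system of the form \eqref{sys}. For additive noise, a separate reduction of
a deterministic and a stochastic subsystem was proposed in \cite{RF}. In \eqref{rom}, the two parts are coupled.

To define the filter, we apply ordinary BT (Lemma \ref{lem:bt}) to $G(s)=Y^{1/2}(sI-A)^{-1}B$. This gives $G_\ell(s)=C_\ell(sI-A_f)^{-1}B_f$ of order at most $\ell$,
and we set $C_f=(Y^{1/2})^+C_\ell$. For $\ell=0$, there is no filter and $\tilde z=0$. The matrices acting on $\hat x$ in \eqref{rom} are
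\begin{equation}\label{core}
\hat A=WAV-\hat Y,\qquad\hat N_k=WN_kV,\qquad\hat H_i=WH_iV,\qquad\hat C=CV .
\end{equation}
We write $A_e=\diag(A,\hat A)$, $N_{e,k}=\diag(N_k,\hat N_k)$, $H_{e,i}=\diag(H_i,\hat H_i)$ and $C_e=[\,C\ \ {-\hat C}\,]$. The operators $\hat\cL$ and $\cL_e$ are
formed like $\cL$ from the respective coefficients.

\begin{lem}\label{lem:Qe}
Assume \eqref{XW}, and define $Q_e\ge0$ by $|(a,b)|_{Q_e}^2=|a|_X^2+|Wa-b|^2$. Then $\cL_e(Q_e)\le-C_e^TC_e$. In particular, $\hat\cL(I)\le-\hat C^T\hat C$.
\end{lem}
\begin{proof}
Put $\delta=a-Vb$ and $\eta=W\delta=Wa-b$. By \eqref{core},
\[
WAa-\hat Ab=WA\delta+\hat Yb,\quad WN_ka-\hat N_kb=WN_k\delta,\quad WH_ia-\hat H_ib=WH_i\delta,
\]
and $Ca-\hat Cb=C\delta$. Using \eqref{Zeq}, the quadratic form of $\cL_e(Q_e)+C_e^TC_e$ at $(a,b)$ therefore equals
\[
a^T\cL(X)a+\delta^T\big(\cL(W^TW)+C^TC\big)\delta+2\eta^T\hat Yb=-|a|_Y^2+|\delta|_Y^2+2\eta^T\hat Yb .
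\]
Since $\Theta\delta=\Theta a$, identity \eqref{pyth} turns the right side into
$-|\eta+b|_{\hat Y}^2+|\eta|_{\hat Y}^2+2\eta^T\hat Yb=-|b|_{\hat Y}^2\le0$. The last assertion is the case $a=0$.
\end{proof}

We can now prove Theorem \ref{thm:intro} in the following explicit form.

\begin{thm}\label{thm:main}
Under the assumptions of Theorem \ref{thm:intro}, the output of \eqref{rom} satisfies
\[
\big(\E\|y-\hat y\|_{L^2_T}^2\big)^{1/2}\le\beta\,\Gamma_T(u)
\]
for all $T>0$ and all deterministic $u\in L^2_T$, with $\beta=\beta_{r,\ell}$. If $\ell=0$, one may also take $\beta=2(\sigma_{r+1}+\dots+\sigma_n)$.
The ROM is stable, if necessary after removing states that do not affect $\hat y$.
\end{thm}
\begin{proof}
We distinguish the two roles of the control. In \eqref{sys} and \eqref{rom}, we write $v$ for the control multiplied by $B$ or $B_f$, and $w$ for the control in the
bilinear terms. Steps 1 to 4 show that
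\begin{equation}\label{vw}
\E\|y-\hat y\|_{L^2_T}^2\le\beta^2\,\|v\|_{L^2_T}^2\exp\big(\|w\|_{L^2_T}^2\big)
\end{equation}
for arbitrary deterministic $v,w\in L^2_T$.

\smallskip\noindent\emph{Step 1: subtracting the linear parts.}
Let $z$ solve \eqref{lin}. Define $\hat z$ and $\bar z$ by
\[
\dot{\hat z}=W(A\bar z+Bv)-\hat Y(\hat z-W\tilde z),\quad\hat z(0)=0,\qquad\bar z=V\hat z+\Theta\tilde z,
\]
and put $\delta=z-\bar z$. These functions are deterministic and continuous, and $\tilde x=V(\hat x-\hat z)+\bar z$. Hence, $\xi=(x-z,\ \hat x-\hat z)$ satisfies $\xi(0)=0$ and
\[
d\xi=\Big[A_e\xi+\sum_k(N_{e,k}\xi+f_k)w_k\Big]dt+\sum_i(H_{e,i}\xi+g_i)\,dM_i,\qquad y-\hat y=C_e\xi+C\delta,
\]
with $f_k=(N_kz,\ WN_k\bar z)$ and $g_i=(H_iz,\ WH_i\bar z)$. We have
$|f_k|_{Q_e}^2=|N_kz|_X^2+|WN_k\delta|^2$, and likewise for $g_i$. Lemmas \ref{lem:obs} and \ref{lem:Qe} give
\begin{equation}\label{step1}
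\E\|y-\hat y\|_{L^2_T}^2\le\exp\big(\|w\|_{L^2_T}^2\big)\int_0^T\Big(z^T\Pi(X)z+\delta^T\big(C^TC+\Pi(W^TW)\big)\delta\Big)dt .
\end{equation}

\smallskip\noindent\emph{Step 2: passing to the filter error.}
Let $\Delta=z-\tilde z$ and $\eta=W\delta=Wz-\hat z$. Then
\[
\Theta\delta=\Theta\Delta,\qquad \dot\eta=WA\delta+\hat Y(W\Delta-\eta),\qquad\eta(0)=0 .
\]
By \eqref{Zeq} and two applications of \eqref{pyth},
\begin{align*}
\delta^T\big(C^TC+\Pi(W^TW)\big)\delta&=|\delta|_Y^2-2\eta^TWA\delta\\
&=|\eta|_{\hat Y}^2+|\Theta\Delta|_Y^2-2\eta^T\dot\eta+2\eta^T\hat Y(W\Delta-\eta)\\
&=|\Delta|_Y^2-|W\Delta-\eta|_{\hat Y}^2-\frac{d}{dt}|\eta|^2 .
\end{align*}
Therefore, \eqref{step1} implies
\begin{equation}\label{key}
\E\|y-\hat y\|_{L^2_T}^2\le\exp\big(\|w\|_{L^2_T}^2\big)\int_0^T\Big(z^T\Pi(X)z+|z-\tilde z|_Y^2\Big)dt .
\end{equation}

\smallskip\noindent\emph{Step 3: the constant $\beta_{r,\ell}$.}
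By \eqref{Xsmall} and Lemma \ref{lem:reach},
\[
\int_0^Tz^T\Pi(X)z\,dt\le\sigma_{r+1}^2\|v\|_{L^2_T}^2 .
\]
The function $Y^{1/2}(z-\tilde z)$ is the orthogonal projection of the output of $G-G_\ell$ onto the range of $Y$. Its $L^2_T$-norm is thus at most
$\|G-G_\ell\|_{\mathcal H_\infty}\|v\|_{L^2_T}$. The reachability Gramian of $G$ is $P_0$. Its observability Gramian $X_0$ solves $A^TX_0+X_0A=-Y$. Since
\begin{equation}\label{Xlyap}
A^TX+XA=-Y-\Pi(X),
\end{equation}
we have $X_0\le X$. Hence $X_0\le Q$ and $X_0\le\sigma_{r+1}^2P^{-1}$, so that the $i$th HSV of $G$ is at most $\min\{\theta_i,\sigma_{r+1}\mu_i\}$.
Lemma \ref{lem:bt} and \eqref{key} now give \eqref{vw} with $\beta=\beta_{r,\ell}$.

\smallskip\noindent\emph{Step 4: the case $\ell=0$.}
Here $\tilde z=0$, and the integrand in \eqref{key} is $|C_Xz|^2$ with $C_X=(Y+\Pi(X))^{1/2}$. Choose $B'$ with $B'B'^T=-(AP+PA^T+BB^T)\ge0$. By \eqref{Xlyap},
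the linear system $(A,[\,B\ B'\,],C_X)$ has the Gramians $P$ and $X$. Let $\vartheta_i$ be its HSVs. From \eqref{Xsmall}, we get
$\vartheta_1=\dots=\vartheta_{r+1}=\sigma_{r+1}$. From $X\le Q$, we get $\vartheta_i\le\sigma_i$ for all $i$. The distinct values among the $\vartheta_i$ therefore add up to at most
$\sigma_{r+1}+\dots+\sigma_n$. Lemma \ref{lem:bt} with order zero gives $\|C_Xz\|_{L^2_T}\le2(\sigma_{r+1}+\dots+\sigma_n)\|v\|_{L^2_T}$. This proves \eqref{vw} with the second constant.

\smallskip\noindent\emph{Step 5: the factor $\Gamma_T(u)$.}
If $N_k=0$, then $w_k$ enters neither \eqref{sys} nor \eqref{rom}. So we may take $v=u$ and $w=u^0$ in \eqref{vw}, which gives the first entry of the minimum in $\Gamma_T(u)$.

For the second entry, split $[0,T]$ at points $0=t_0<t_1<\dots$ such that $\int_{t_j}^{t_{j+1}}|u|^2dt=2$ on every interval but the last one, where the integral is at most $2$.
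For fixed $w=u$, the error $y-\hat y$ is linear in $v$. It is thus the sum of the errors caused by $v_j=u1_{[t_j,t_{j+1})}$. With the input $v_j$, all states vanish up to time $t_j$.
We can therefore replace $w$ by $u1_{[t_j,T]}$, which has the energy $\|u\|_{L^2_T}^2-2j$. By \eqref{vw} and the triangle inequality,
\[
\big(\E\|y-\hat y\|_{L^2_T}^2\big)^{1/2}\le\beta\sqrt2\,\exp\big(\tfrac12\|u\|_{L^2_T}^2\big)\sum_{j\ge0}e^{-j}\le\tfrac94\,\beta\exp\big(\tfrac12\|u\|_{L^2_T}^2\big).
\]

\smallskip\noindent\emph{Step 6: stability.}
By Lemma \ref{lem:Qe}, we can apply Lemma \ref{lem:prune} to the matrices \eqref{core}. With $J$ from that lemma, $(J^T\hat x,x_f)$ solves a closed system of the form \eqref{sys} that has the
output $\hat y$. We may thus assume that $\hat\cL(\hat S)=-I$ for some $\hat S>0$. Since $A_f$ is Hurwitz, there is $S_f>0$ with $A_f^TS_f+S_fA_f=-I$. The filter equation contains neither $\hat x$ nor
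bilinear or stochastic terms. Hence, the Lyapunov operator of the ROM maps $\diag(\hat S,\tau S_f)$ to
\[
\begin{bmatrix}-I&L_{12}\\L_{12}^T&L_{22}-\tau I\end{bmatrix},
\]
where $L_{12}$ and $L_{22}$ do not depend on $\tau$. This matrix is negative definite for large $\tau$, and Lemma \ref{lem:stab} gives stability.
\end{proof}

The filter can be small for discretized parabolic equations, whatever the matrices $N_k$ and $H_i$ are.

\begin{cor}\label{cor:sym}
In addition to the assumptions of Theorem \ref{thm:intro}, let $A=A^T\le-aI$ with $a>0$. Put $\chi=\|B\|\,(\|P^{-1}\|/a)^{1/2}$, where the norms are spectral norms. Then
\[
\beta_{r,mj}\le\big(1+30\,m\chi\,e^{-\sqrt j}\big)\,\sigma_{r+1}\qquad(0\le r<n,\ j=0,1,2,\dots).
\]
In particular, $\beta_{r,\ell}\le(1+\varepsilon)\sigma_{r+1}$ for all $r$ if $\ell=m\lceil\log^2(1+30m\chi/\varepsilon)\rceil$.
\end{cor}
\begin{proof}
We have $P_0=\cC\cC^*$ for the operator $\cC v=\int_0^\infty e^{At}Bv(t)\,dt$. Let $j\ge1$ and $b=\frac a4e^{\pi\sqrt j}>a$. Composing $\cC$ with the spectral projections of $-A$ for
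$[a,b]$ and $(b,\infty)$ gives operators $\cC_1$ and $\cC_2$ with
\[
\cC^*\cC=\cC_1^*\cC_1+\cC_2^*\cC_2,\qquad\|\cC_1\|^2\le\frac{\|B\|^2}{2a},\qquad\|\cC_2\|^2\le\frac{\|B\|^2}{2b}.
\]
Lemma \ref{lem:zol} applies to $\cC_1\cC_1^*$ on the first spectral subspace. With Weyl's inequality, we obtain
\[
\lambda_{mj+1}(P_0)\le4e^{-\pi\sqrt j}\,\frac{\|B\|^2}{2a}+\frac{\|B\|^2}{2b}=\frac{4\|B\|^2}{a}e^{-\pi\sqrt j}.
\]
The resulting bound also holds for $j=0$. So $\mu_{mj+1}\le2\chi e^{-\pi\sqrt j/2}$, and
\[
\sum_{i>mj}\mu_i\le2m\chi\,e^{-\sqrt j}\sum_{k\ge0}e^{-(\pi/2-1)\sqrt k}\le2m\chi\,e^{-\sqrt j}\Big(1+\frac{2}{(\pi/2-1)^2}\Big)\le15\,m\chi\,e^{-\sqrt j}.
\]
Insert this into \eqref{simple}.
\end{proof}

For instance, let $A=A^T$, $B\ne0$ and $\cL(I)\le-\alpha I$ with $\alpha>0$. Then $P=\alpha^{-1}\|B\|^2I$ satisfies \eqref{gram}, and we can take $a=\alpha/2$ and $\chi=\sqrt2$. For this Gramian,
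$\ell$ depends on $m$ and $\varepsilon$ only. More generally, consider discretizations with symmetric $A$, bounded $m\chi$ and $\sigma_i\asymp i^{-s}$, $s>0$. Already for $\ell=0$, our error constant is
$O(r^{-s})$, uniformly in $n$. The constant in \eqref{old} is of order $r^{1-s}$ if $s>1$ and $n\ge2r$. It is unbounded in $n$ if $s\le1$.

\section{Sharpness of the bound}\label{sec:sharp}

\subsection{The best possible error for stochastic linear systems}

In this subsection, $N_k=0$ for all $k$, and all ROMs are linear as well. The \emph{gain error} of a ROM is the supremum of
$(\E\|y-\hat y\|_{L^2_\infty}^2)^{1/2}$ over all deterministic $u$ with $\|u\|_{L^2_\infty}=1$.

An \emph{$(r,\ell)$-cascade} is a system of the form \eqref{sys} with a state $(\hat x,x_f)$ such that $\dim\hat x\le r$, $\dim x_f\le\ell$ and $\dot x_f=A_fx_f+B_fu$.
Let $\cE_{r,\ell}$ be the infimum of the gain error over all stable $(r,\ell)$-cascades. Then $\cE_k:=\cE_{k,0}$ is the infimum over \emph{all} stable ROMs of the form \eqref{sys}
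of order at most $k$, and $\cE_{r+\ell}\le\cE_{r,\ell}$.

We now optimize the two terms in \eqref{new}. Let $\cR$ be the set of all $R>0$ such that $\cL(R)\le0$ and
\[
\int_0^\infty z^T\Pi(R)z\,dt\le\|v\|_{L^2_\infty}^2\qquad\text{for all solutions of \eqref{lin} with }v\in L^2_\infty.
\]
By Lemma \ref{lem:reach}, $P^{-1}\in\cR$. Hence
\[
\sigma^*_{r+1}:=\inf_{R\in\cR}\lambda_{r+1}(R^{-1}Q)^{1/2}\le\sigma_{r+1}.
\]
Let $G_Q$ be the transfer function of the deterministic map $v\mapsto(Cz,Q^{1/2}H_1z,\dots,Q^{1/2}H_qz)$. Let $h_\ell$ be its $\mathcal H_\infty$-distance to the real, stable, strictly proper
transfer functions of order at most $\ell$. The Gramians of $G_Q$ are $P_0$ and $Q$, so $h_\ell\le2\sum_{i>\ell}\theta_i$.

\begin{thm}\label{thm:opt}
Let \eqref{sys} be stable with $N_1=\dots=N_m=0$. For $0\le r<n$ and $\ell\ge0$,
\[
\max\{\sigma^*_{r+1},\ h_{r+\ell}\}\ \le\ \cE_{r,\ell}\ \le\ \big((\sigma^*_{r+1})^2+h_\ell^2\big)^{1/2}.
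\]
In particular, $\cE_{r,\ell}=\sigma_{r+1}^*$ if $\ell\ge\rank P_0$, and
\[
\cE_{2r}/\sqrt2\ \le\ \max\{\sigma^*_{r+1},\ h_r\}\ \le\ \cE_r .
\]
\end{thm}
\begin{proof}
Throughout, $z$ solves \eqref{lin} with $v=u$, so that $z=\E x$.

\smallskip\noindent\emph{Upper bound.}
Let $R\in\cR$ and $\gamma^2=\lambda_{r+1}(R^{-1}Q)$. Lemma \ref{lem:min} with $X_1=Q$ and $X_2=\gamma^2R$ gives \eqref{XW} with $X\le\gamma^2R$ and a matrix $W$ with at most $r$ rows.
Define $\hat A,\hat H_i,\hat C$ by \eqref{core}. Since $W^TW\le Q$, we can write $W=UQ^{1/2}$ with $\|U\|\le1$. Let $\tilde G$ be any stable, strictly proper approximation of $G_Q$ of order at most $\ell$,
and denote its response to $u$ by $(\varphi_0,\varphi_1,\dots,\varphi_q)$. Consider the $(r,\ell)$-cascade
\[
d\hat x=\hat A\hat x\,dt+\sum_i(\hat H_i\hat x+U\varphi_i)\,dM_i,\qquad\hat y=\hat C\hat x+\varphi_0 .
\]
By Lemma \ref{lem:Qe}, we can apply Lemma \ref{lem:obs} to $\xi=(x-z,\hat x)$ with $w=0$, $f_k=0$, $c=Cz-\varphi_0$ and $g_i=(H_iz,U\varphi_i)$. Here,
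\[
|g_i|_{Q_e}^2=|H_iz|_X^2+|U(Q^{1/2}H_iz-\varphi_i)|^2 .
\]
The squared gain error is thus at most $\gamma^2+\|G_Q-\tilde G\|_{\mathcal H_\infty}^2$. Stability is achieved as in Step 6 of the proof of Theorem \ref{thm:main}. Take the infimum over $R$ and $\tilde G$.

\smallskip\noindent\emph{Lower bound.}
Take any stable $(r,\ell)$-cascade, with gain error $\gamma$. Now let $\hat A,\hat H_i,\hat C$ denote its coefficients acting on $\hat x$, and form $A_e,H_{e,i},C_e,\cL_e$ from them.
The subspace $\{x_f=0\}$ is invariant under the drift and diffusion matrices of the cascade. Restricting a strict Lyapunov matrix to it shows that $\hat\cL$ is stable. A block diagonal Lyapunov matrix then shows that
$\cL_e$ is stable. Let
\[
\mathcal Q=\begin{bmatrix}Q&Q_{12}\\Q_{12}^T&Q_{22}\end{bmatrix}\ge0
\]
solve $\cL_e(\mathcal Q)=-C_e^TC_e$. Its upper left block is indeed $Q$, because it solves the equation in \eqref{gram}.

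Let $\hat g_i$ be the mean of the $i$th diffusion coefficient of $\hat x$. The map $u\mapsto(\E\hat y,\hat g_1,\dots,\hat g_q)$ is a stable, strictly proper, deterministic linear system of order at most $r+\ell$.
The centered process $\xi=(x-z,\hat x-\E\hat x)$ solves $d\xi=A_e\xi\,dt+\sum_i(H_{e,i}\xi+g_i)\,dM_i$ with $g_i=(H_iz,\hat g_i)\in L^2_\infty$. Since $\E\xi=0$, Lemma \ref{lem:ito} gives
\[
\E|\xi(T)|_S^2=\int_0^T\Big(\E[\xi^T\cL_e(S)\xi]+\sum_i|g_i|_S^2\Big)dt\qquad(S\ge0).
\]
The choice $S=-\cL_e^{-1}(I)$ shows that $\E|\xi|^2$ is integrable over $(0,\infty)$. We then take $S=\mathcal Q$ and let $T\to\infty$ along a sequence with $\E|\xi(T)|^2\to0$. Since
$y-\hat y=C_e\xi+(Cz-\E\hat y)$, we arrive at
\begin{equation}\label{exact}
\int_0^\infty\Big(|Cz-\E\hat y|^2+\sum_i|g_i|_{\mathcal Q}^2\Big)dt=\E\|y-\hat y\|_{L^2_\infty}^2\le\gamma^2\|u\|_{L^2_\infty}^2 .
\end{equation}

We complete the square in $\mathcal Q$ in two ways. First, $|(a,b)|_{\mathcal Q}^2\ge|a+Q^+Q_{12}b|_Q^2$. By \eqref{exact}, the system
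$u\mapsto(\E\hat y,\,(-Q^{1/2}Q^+Q_{12}\hat g_i)_{i})$ is within distance $\gamma$ of $G_Q$. Hence $h_{r+\ell}\le\gamma$.

Second, with $W=-Q_{22}^+Q_{12}^T$ and $X=Q-W^TQ_{22}W\ge0$, we have
$|(a,b)|_{\mathcal Q}^2=|a|_X^2+|b-Wa|_{Q_{22}}^2$. Evaluating $\cL_e(\mathcal Q)\le0$ at $(a,Wa)$ yields
\[
a^T\cL(X)a+\sum_i|\hat H_iWa-WH_ia|_{Q_{22}}^2\le0,
\]
so $\cL(X)\le0$. Moreover, \eqref{exact} gives $\int_0^\infty z^T\Pi(X)z\,dt\le\gamma^2\|u\|_{L^2_\infty}^2$. Consequently,
$R=(X+\varepsilon P^{-1})/(\gamma^2+\varepsilon)$ belongs to $\cR$ for every $\varepsilon>0$. On $\ker W$, which has codimension at most $r$, we have
$|a|_Q^2=|a|_X^2\le(\gamma^2+\varepsilon)|a|_R^2$. The min-max principle gives $\lambda_{r+1}(R^{-1}Q)\le\gamma^2+\varepsilon$. Hence $\sigma_{r+1}^*\le\gamma$.

\smallskip
The last assertions follow since $h_\ell=0$ for $\ell\ge\rank P_0$, $\cE_{2r}\le\cE_{r,r}$ and $\cE_r=\cE_{r,0}$.
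\end{proof}

\begin{ex}[The factor one in front of $\sigma_{r+1}$ is optimal]\label{ex:one}
With $x_1,x_2,u\in\R^m$ and scalar noise, let
\[
dx_1=(-x_1+u)\,dt,\qquad dx_2=-\tfrac12x_2\,dt+x_1\,dM,\qquad y=x_2 .
\]
This system is stable, and $P=I$ and $Q=\diag(\frac12I,I)$ satisfy \eqref{gram}. So $\sigma_1=\dots=\sigma_m=1$. For $R\in\cR$, the integral condition says that the lower right block of $R$ is at most $I$, because
$\|1/(s+1)\|_{\mathcal H_\infty}=1$. Thus, $|a|_Q\ge|a|_R$ on the subspace $\{x_1=0\}$, and $\lambda_m(R^{-1}Q)\ge1$. By Theorem \ref{thm:opt}, $\cE_{r,\ell}\ge1=\sigma_{r+1}$ for all $r<m$ and all $\ell$.
For $\ell\ge m=\rank P_0$, the constant $\beta_{r,\ell}=1$ is therefore the smallest one that any $(r,\ell)$-cascade can achieve.
\end{ex}

\subsection{Comparison with balanced truncation}

The difference between \eqref{old} and \eqref{new} is also present in the actual errors. To see this, we place a symmetric linear system, for which the classical bound is attained \cite{OR}, behind a noise or a bilinear term.

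\begin{ex}\label{ex:bt}
Let $n\ge3$, $1>s_1>\dots>s_{n-2}>\frac34$, $S=\diag(s_i)$, $b=(1,\dots,1)^T$ and $A_0=-\big(1/(s_i+s_j)\big)_{i,j}$. The matrix $-A_0$ is a positive definite Cauchy matrix, and $A_0S+SA_0=-bb^T$. For $\varepsilon>0$, consider
\[
dx_1=(-x_1+u)\,dt,\qquad dx_2=-\varepsilon x_2\,dt+x_1\,dM,\qquad dx_3=\big(A_0x_3+\sqrt{2\varepsilon}\,b\,x_2\big)dt,
\]
where $x_1,x_2,u,M$ are scalar and $x_3\in\R^{n-2}$. The matrix $P=\diag(1,1,S)$ satisfies \eqref{gram}, since
\[
x^T\big(\cL(P^{-1})+P^{-1}BB^TP^{-1}\big)x=-\big(\sqrt{2\varepsilon}\,x_2-b^TS^{-1}x_3\big)^2 .
\]
Choose $\nu>0$ with $s_1(s_1+\nu)\le1$, and let $Q=\diag(\Lambda,\Lambda,S+\nu I)$. With $x_2'=\sqrt{2\varepsilon}\,x_2$,
\[
x^T\cL(Q)x+(b^Tx_3)^2=-\Lambda x_1^2-\Lambda(x_2')^2+2x_2'\,b^T(S+\nu I)x_3+2\nu\,x_3^TA_0x_3 .
\]
This form is negative definite for a large $\Lambda>1$ that does not depend on $\varepsilon$. So the system is stable, and there is an output matrix $C$ with first row $(0,0,b^T)$ and $C^TC=-\cL(Q)$.
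The HSVs are $\sqrt\Lambda$, twice, followed by $\sqrt{s_i(s_i+\nu)}\le1$.

The Gramian $P_0$ has rank one. Theorem \ref{thm:intro} with $r=2$ and $\ell=1$ gives a ROM of order at most three with gain error at most $\sigma_3\le1$.

Since $P$ and $Q$ are diagonal, BT to order $k=2+j<n$, $j\geq 0$, keeps $x_1$, $x_2$ and the first $j$ entries of $x_3$. Let $G_j$ be the transfer function of the leading $j$-dimensional part of $(A_0,b,b^T)$.
Multiplying its Lyapunov equation by the inverse of its drift matrix and taking traces gives $G_j(0)=2(s_1+\dots+s_j)$. The first entry of the BT error is $\int_0^t\phi(t-\tau)x_1(\tau)\,dM(\tau)$, where $\phi$ has the Laplace transform
$\frac{\sqrt{2\varepsilon}}{s+\varepsilon}(G_{n-2}(s)-G_j(s))$. By the It\^o isometry, its expected squared norm is $\|\phi\|_{L^2_\infty}^2\|x_1\|_{L^2_\infty}^2$. The map $u\mapsto x_1$ has gain one, and
\[
\|\phi\|_{L^2_\infty}^2=\frac1\pi\int_{\R}\frac{\varepsilon}{\omega^2+\varepsilon^2}\,|G_{n-2}(\mathrm i\omega)-G_j(\mathrm i\omega)|^2d\omega\ \longrightarrow\ \Big(2\sum_{i>j}s_i\Big)^2\qquad(\varepsilon\downarrow0).
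\]
For small $\varepsilon$, the gain error of BT therefore exceeds $\frac32(n-k)$ for every order $2\le k<n$.

A deterministic bilinear example results from replacing $x_1\,dM$ by $x_1u\,dt$, which changes neither $\cL$ nor the Gramians. Take $u=T_0^{-1/2}1_{[0,T_0]}$, a control of norm one. The error of our ROM of order at most three is then at most $e^{1/2}$.
The first entry of the BT error is $\phi*(x_1u)$. By the same Poisson integral, its $L^2_\infty$-norm tends to $2\sum_{i>j}s_i\int_0^\infty x_1u\,dt$ as $\varepsilon\downarrow0$, and $\int_0^\infty x_1u\,dt=1-(1-e^{-T_0})/T_0$.
For large $T_0$ and small $\varepsilon$, the BT error again exceeds $\frac32(n-k)$.
\end{ex}

\section{Conclusions}

For stable stochastic bilinear systems with deterministic controls and zero initial state, we replaced the sum of the truncated HSVs in the $L^2$-error bound by the first truncated value and the reduction error of a
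deterministic linear system. The ROM keeps the form and the stability of the original system. For symmetric drift matrices, the linear term can be made a small fraction of $\sigma_{r+1}$ with a number of
additional states that is independent of $r$, $n$ and $\|A\|$. For stochastic linear systems, optimized versions of the two terms characterize the best gain error up to a factor $\sqrt2$ and a doubling of the order.
We have not proved such a characterization in the presence of bilinear terms, and random controls are not covered.

\appendix
\section{Supporting Lemmas}

Apart from Lemma \ref{lem:prune}, which is a standard detectability argument, the following results are quoted from the literature.

\begin{lem}[{\cite[Chapters 1 and 3]{Damm}}]\label{lem:stab}
An operator of the form $\cL$ is stable if and only if $\cL(S)<0$ for some $S>0$. In this case, $A$ is Hurwitz, and $-\cL^{-1}$ preserves positive definiteness and semidefiniteness. In any case, the largest real part of the
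eigenvalues of $\cL$ is an eigenvalue of the adjoint $\cL^*$, with a non-zero positive semidefinite eigenvector.
\end{lem}

\begin{lem}[{It\^o's formula, see \cite[Lemma A.1]{R20}}]\label{lem:ito}
Let $d\xi=a\,dt+\sum_ib_i\,dM_i$ with $\xi(0)=0$, where $a$ and $b_i$ are affine functions of $\xi(t-)$ with deterministic coefficients in $L^2_T$. For $S\ge0$, the functions $\E\xi$ and $\E|\xi|_S^2$ are absolutely continuous on $[0,T]$, with
\[
\frac{d}{dt}\E\xi=\E a,\qquad\frac{d}{dt}\E|\xi|_S^2=2\,\E[\xi^TSa]+\sum_i\E|b_i|_S^2 .
\]
\end{lem}

\begin{lem}[\cite{Enns,Glover}]\label{lem:bt}
Let $G(s)=C(sI-A)^{-1}B$ with $A$ Hurwitz. Let $\vartheta_1\ge\dots\ge\vartheta_n\ge0$ be the square roots of the eigenvalues of the product of its two Gramians. For every $\ell\ge0$, there is a strictly proper $G_\ell$
with a Hurwitz realization of order at most $\ell$ such that $\|G-G_\ell\|_{\mathcal H_\infty}$ is at most twice the sum of the distinct values among $\vartheta_{\ell+1},\dots,\vartheta_n$.
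\end{lem}

One obtains $G_\ell$ from a minimal balanced realization by keeping the states whose HSVs exceed $\vartheta_{\ell+1}$, where $\vartheta_i=0$ for $i>n$. In particular, $G_0=0$.

\begin{lem}[{\cite[Theorem 2.1 and Section 3]{BT}}]\label{lem:zol}
Let $A$ be symmetric with spectrum in $[-b,-a]$, $0<a<b$, and let $AS+SA=-BB^T$ with $\rank B\le m$. For $j\ge1$,
\[
\lambda_{mj+1}(S)\le4\exp\Big(-\frac{\pi^2j}{\log(4b/a)}\Big)\lambda_1(S),
\]
where eigenvalues with an index beyond the size of $S$ are zero.
\end{lem}

\begin{lem}\label{lem:prune}
Let $\hat\cL(I)\le-\hat C^T\hat C$. There is a possibly empty matrix $J$ with orthonormal columns such that
\begin{equation}\label{quot}
\hat C=\hat CJJ^T,\qquad J^TF=(J^TFJ)J^T\quad\text{for all }F\in\{\hat A,\hat N_k,\hat H_i\},
\end{equation}
and such that the system with the coefficients $J^TFJ$ is stable.
\end{lem}
\begin{proof}
If $\hat\cL$ is stable, take $J=I$. Otherwise, Lemma \ref{lem:stab} provides $\alpha\ge0$ and a non-zero $S\ge0$ with
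\[
\hat\cL^*(S)=\hat AS+S\hat A^T+\sum_k\hat N_kS\hat N_k^T+\sum_i\hat H_iS\hat H_i^T=\alpha S .
\]
Then $0\le\alpha\tr S=\tr(S\hat\cL(I))\le-\tr(\hat CS\hat C^T)$, so $\alpha=0$ and $\hat CS=0$. Let $b\in\ker S$. From $b^T\hat\cL^*(S)b=0$, we get $\hat N_k^Tb,\hat H_i^Tb\in\ker S$. Then $\hat\cL^*(S)b=0$ gives
$\hat A^Tb\in\ker S$. Hence, \eqref{quot} holds if the columns of $J$ form an orthonormal basis of $\ker S$. Since $JJ^T\le I$, the smaller system with coefficients $J^TFJ$ and $\hat CJ$ satisfies the hypothesis again.
Property \eqref{quot} is preserved when such steps are composed, and the procedure ends after finitely many steps.
\end{proof}

\end{document}
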